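# Submodular Maximization with Multiple Knapsacks: A Short Proof of the Trade-Off, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the maximization of a submodular function of curvature $\alpha$ under $k$ knapsack constraints. Doskoč et al. state that, for every $\lambda\in[1,k]$, their $\lambda$-Greedy attains the ratio $(1-e^{-1/\lambda})/(3\max(1,\alpha))$ with $O(n^{\max(k/\lambda,2)})$ function evaluations. This is false for that algorithm, already for an additive function and four knapsacks.

We show that the trade-off itself is true. A different deterministic greedy algorithm attains the stated ratio and run time for all $k$, $\lambda$ and $\alpha$, and the proof rests on two short lemmas. We also give a one-paragraph analysis of the $\lambda$-Greedy, which recovers the stated ratio for $\lambda\ge(4k+1)/6$.

## 1 INTRODUCTION

Selection tasks such as summarization and sensor placement often have a submodular objective and several limited resources. Each resource gives a knapsack constraint. A greedy algorithm must merge the $k$ costs of a point into one number, and its guarantee depends on how it does so.

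Doskoč, Friedrich, Göbel, Neumann, Neumann and Quinzan [8] use the largest of the $k$ costs. Their main theorem asserts that the resulting algorithm, the $\lambda$-Greedy, achieves

$$
\text{ratio }\ \frac{1-e^{-1/\lambda}}{3\max(1,\alpha)}\quad\text{in run time }\ O\big(n^{\max(k/\lambda,2)}\big),\quad\text{for all }\lambda\in[1,k]. \tag{$*$}
$$

In this paper, we look for a short and correct proof of $(*)$.

**Literature Overview.** Khuller, Moss and Naor [10] and Sviridenko [13] combine greedy selection with the enumeration of small starting sets, for one knapsack. For monotone functions and fixed $k$, Kulik, Shachnai and Tamir [11] obtain $1-1/e-\varepsilon$ through a continuous relaxation. Mizrachi et al. [12] obtain $1/e-\varepsilon$ deterministically. The much faster threshold algorithms of Badanidiyuru and Vondrák [3] and of Yu, Xu and Cui [14] give ratios of about $1/(2k)$.

Azar and Gamzu [1] assign changing prices to the knapsacks by multiplicative updates. Badanidiyuru et al. [2] reach $1/(k+1+\varepsilon)$ for monotone functions, with a potential that divides the missing value by the remaining budget. The algorithm closest to ours in design is that of Chen et al. [5], for a labelled variant of the problem. It enumerates starting sets and holds resource prices fixed during phases. It is randomized, and its run time has exponent $O(k\log(2k)/\varepsilon^2)$. We know of no earlier correction or alternative proof of $(*)$.

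**Our Contribution.** The theorem of [8] cannot be proved as printed, because Section 3 gives a counterexample. We prove two statements in its place.

- The trade-off $(*)$ holds in full, with the same constant and exponent, for an algorithm that we call the Price-Greedy (Theorem 5).
- The $\lambda$-Greedy has the ratio in $(*)$ when $\lambda\ge(4k+1)/6$, and this threshold is optimal up to an additive constant. For $\lambda=k$ it also has the stated run time (Theorem 6).

The argument in [8] passes through a linear program, a recurrence and a product estimate. Our proofs need none of these, since each compares a single greedy set with the optimum. The analysis of the Price-Greedy also needs no split into large and small points, and no treatment of a point that overflows a knapsack.

Several ingredients are borrowed, although we prove everything that we use. Lemma 7 is the usual curvature estimate [7, 9, 8, 6]. Enumerating starting sets and discarding points of large marginal value is standard [10, 13, 11]. Our potential adds a term like that of [2] to the upper barrier of Batson, Spielman and Srivastava [4], and Lemma 8 is a scalar variant of their barrier shift. Theorem 6 adapts the density argument of [3, 14].

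Section 2 fixes the notation. Section 3 presents the algorithms and the counterexample, Section 4 states the guarantees, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 PRELIMINARIES

**Submodularity and Curvature.** Let $V$ be a set of $n$ points, and let $f\colon2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$. As in [8], *run time* means the number of evaluations of $f$. We write $f_A(v)=f(A\cup v)-f(A)$.

**Definition 1 (Submodularity).** The function $f$ is submodular if $f_B(v)\le f_A(v)$ for all $A\subseteq B$ and $v\notin B$.

**Definition 2 (Curvature).** The function $f$ has curvature at most $\alpha$ if
$$f_B(v)\ge(1-\alpha)f_A(v)$$
for all $A\subseteq B$ and $v\notin B$ with $f_A(v)>0$.

In [8] this inequality between marginal values is required regardless of the sign of $f_A(v)$. Our hypothesis is therefore weaker, and it allows non-monotone functions. Throughout, we put $a=\max(1,\alpha)$.

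**Problem Description.**

**Problem 3.** We are given a submodular $f$, non-negative linear costs $c_1,\dots,c_k$ with $\max_jc_j(v)>0$ for all $v$, and positive weights $W_1,\dots,W_k$. A set $S$ is *feasible* if $c_j(S)\le W_j$ for all $j$. Find a feasible set $\mathrm{OPT}$ of maximum value.

**Reduction 4.** We assume that all $W_j=1$, that every singleton is feasible, and that some singleton has positive value.

The first two conditions are obtained by scaling the costs and deleting points. If the third then fails, the empty set is optimal.

## 3 ALGORITHMS

We first recall the algorithm of [8].

**Algorithm 1: the $\lambda$-Greedy.**

1. Let $\mathcal V=\{v:\max_jc_j(v)\le\lambda/k\}$ and $\sigma=\emptyset$.
2. While $\mathcal V$ has unexamined points, examine one that maximizes the *density* $f_\sigma(v)/\max_jc_j(v)$. Add it to $\sigma$ if $\sigma\cup v$ is feasible and $f_\sigma(v)>0$.
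3. Return the best among $\sigma$, the singletons, and the feasible subsets of $V\setminus\mathcal V$.

The test $f_\sigma(v)>0$ replaces a dummy point that [8] introduces to keep the value from decreasing. It plays no role in the following example.

**A Counterexample.** Fix an integer $q\ge\max(2,k/\lambda)$ and reals $1-1/q<t<t'\le1$. Let $f$ be additive, so that $a=1$, on the following points:

- for each $j\in[k]$, $q$ *regular* points of value $1$, with cost $1/q$ in knapsack $j$ and cost $0$ elsewhere;
- $q$ *decoys* of value $t'$, with cost $t/q$ in every knapsack.

All points lie in $\mathcal V$. The decoys have the larger density, so Algorithm 1 takes all of them first. This leaves room $1-t<1/q$ in each knapsack, and no regular point fits. The output has value $qt'>1$, whereas the regular points form a feasible set of value $kq$. Hence the ratio is at most $t'/k$.

For $k=q=4$, $\lambda=1$, $t=0.76$ and $t'=0.8$, we get
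$$t'/k=0.2<0.2107\ldots=(1-e^{-1})/3.$$
For fixed $\lambda$, the ratio even tends to $0$ as $k$ grows. The faulty step in [8] is the bound $\sum_{v\in\mathrm{OPT}\cap\mathcal V}\max_jc_j(v)\le\lambda$, used in the first chain of inequalities of its appendix. In our example this sum is $k$.

The run time bound fails too. Let $k\ge3$ and $1<\lambda<k$, and give each knapsack $n/k$ points that fill it and cost nothing elsewhere. The exhaustive search in Step 3 then ranges over more than $(n/k)^k$ sets.

**Prices.** To repair the algorithm, we charge each point for every knapsack that it uses. Let $r\in\mathbb R^k_{>0}$ be the remaining capacities, let $g>0$ be the value still to be gained, and let $b>0$ bound the gain of one step. Define

$$
\Psi(r,g)=\min_{0<s<\min_jr_j}\left\{\frac gs+\sum_{j=1}^k\frac b{r_j-s}\right\},
\qquad
p_j=\frac{b\,r_j}{(r_j-s)^2}, \tag{1}
$$

where the *prices* $p_j$ are evaluated at the minimizer $s$. The minimizer exists and is unique, since the expression is strictly convex in $s$ and diverges at both endpoints. Finding it requires no evaluation of $f$.

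Our algorithm repeatedly tries to beat its best solution, starting from each feasible set of $h$ points. We fix
$$h=\lfloor\max(k/\lambda,2)\rfloor-1,\qquad\varepsilon=1/1000.$$

**Algorithm 2: the Price-Greedy.**

1. Let $\sigma$ be the best feasible set with at most $h+1$ points.
2. For each feasible $H$ with $|H|=h$, call Extend$(H,T)$ with the target $T=(1+\varepsilon)f(\sigma)$. If the call succeeds, replace $\sigma$ by its output and try the same $H$ with the new target. If it fails, go to the next $H$.
3. Return $\sigma$.

**Subroutine Extend$(H,T)$.** Put
$$\tau=\min\Big\{\frac{f(H)}h,\frac T{h+1}\Big\},\qquad\eta=\frac{\varepsilon T}{h+1},\qquad b=\tau+\eta.$$
A *candidate* is a point $v\notin H$ such that $H\cup v$ is feasible and $f_H(v)\le\tau$. Its rescaled cost vector $x(v)$ has entries $c_j(v)/(1-c_j(H))$, with $0/0=0$. We extend $x$ additively to sets. Starting from $S=H$, repeat the following *round*.

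1. Compute the prices $p$ for $r=\mathbf 1-x(S\setminus H)$ and $g=T-f(S)$.
2. Scan the candidates outside $S$, adding $v$ to $S$ whenever $f_S(v)>p\cdot x(v)$. Stop the scan as soon as $f(S)$ has grown by at least $\eta$ in this round.
3. If $f(S)\ge T$, *succeed* with output $S$. Otherwise, if the round gained less than $\eta$, *fail*.

The scan has no feasibility test. We will see that the prices alone keep $S$ feasible.

## 4 APPROXIMATION GUARANTEES

Our main result is the full trade-off $(*)$.

**Theorem 5.** *Let $f$ be submodular with curvature at most $\alpha$, and let $k$ knapsacks be given. For every $\lambda\in[1,k]$, the Price-Greedy returns a feasible set $\sigma$ with*
$$f(\sigma)\ge\frac{1-e^{-1/\lambda}}{3\max(1,\alpha)}\,f(\mathrm{OPT}).$$
*Its run time is $O(n^{\max(k/\lambda,2)})$, with an implied constant independent of $k$, $\lambda$ and $\alpha$.*

The idea is that the prices sum to $\Psi$, and $\Psi$ never increases. When a call fails, no remaining candidate is worth more than its price. For a suitable $H$, the initial value of $\Psi$ therefore bounds what the optimum could still add.

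The original algorithm retains the following guarantee.

**Theorem 6.** *Under the same assumptions, the $\lambda$-Greedy is a $1/(a+2k+1)$-approximation algorithm for every $\lambda\in[1,k]$. In particular, it has the ratio in $(*)$ whenever $\lambda\ge(4k+1)/6$. For $\lambda=k$, its run time is $O(n^2)$.*

This range of $\lambda$ is nearly optimal. For $k/2\le\lambda\le2k/3-1$, the example of Section 3 with $q=2$ has ratio arbitrarily close to
$$\frac1{2k}\le\frac1{3(\lambda+1)}<\frac{1-e^{-1/\lambda}}3.$$

## 5 CONCLUSION

Ranking points by their largest cost can lose a factor of order $k$, even when all costs are small. Thus the $\lambda$-Greedy attains the ratio in $(*)$ for large $\lambda$ (Theorem 6), but not in general. With the prices (1), the entire trade-off follows from one non-increasing potential (Theorem 5). We have not optimized the constant in the run time, and we make no claim about the dynamic setting of [8].

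## REFERENCES

[1] Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. *ICALP*, 2012. arXiv:1007.3604.

[2] A. Badanidiyuru, A. Karbasi, E. Kazemi and J. Vondrák. Submodular maximization through barrier functions. *NeurIPS*, 2020. arXiv:2002.03523.

[3] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[4] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6), 2012.

[5] S. Chen, S. Gao, Z. Jiang and W. Yang. A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505, 2026.

[6] Y. Chen and A. Kuhnle. Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902, 2026.

[7] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7(3), 1984.

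[8] V. Doskoč, T. Friedrich, A. Göbel, A. Neumann, F. Neumann and F. Quinzan. Non-monotone submodular maximization with multiple knapsacks in static and dynamic settings. *ECAI*, 435–442, 2020. arXiv:1911.06791.

[9] T. Friedrich, A. Göbel, F. Neumann, F. Quinzan and R. Rothenberger. Greedy maximization of functions with bounded curvature under partition matroid constraints. *AAAI*, 2019.

[10] S. Khuller, A. Moss and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters* 70(1), 1999.

[11] A. Kulik, H. Shachnai and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research* 38(4), 2013.

[12] E. Mizrachi, R. Schwartz, J. Spoerhase and S. Uniyal. A tight approximation for submodular maximization with mixed packing and covering constraints. arXiv:1804.10947, 2018.

[13] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1), 2004.

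[14] Q. Yu, E. L. Xu and S. Cui. Streaming algorithms for news and scientific literature recommendation: submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614, 2016.

## Appendix: Missing Proofs

### Proof of Theorem 5

Curvature enters only through the first lemma.

**Lemma 7.** *Let $H\subseteq O\subseteq V$, and let $S$ arise from $H$ by successively adding points of positive marginal value. Then*
$$f(O)\le af(S)+\sum_{v\in O\setminus S}f_S(v).$$

**Proof.** When $v$ is added to the current set $A$, the value $f(O\cup A)$ drops by at most $(a-1)f_A(v)$. This follows from Definition 2 if $v\notin O$, and it is trivial if $v\in O$. Summing over the additions, and then using submodularity, gives
$$f(O)-(a-1)f(S)\le f(O\cup S)\le f(S)+\sum_{v\in O\setminus S}f_S(v).\qquad\square$$

The second lemma describes the prices.

**Lemma 8.** *The prices in (1) satisfy $\sum_jp_j=\Psi(r,g)$. If $z\in\mathbb R^k_{\ge0}$ and $p\cdot z\le w\le b$, then $z_j<r_j$ for all $j$. If also $w<g$, then $\Psi(r-z,g-w)\le\Psi(r,g)$.*

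**Proof.** Let $s$ be the minimizer in (1), and put $d_j=r_j-s$. The derivative vanishes at $s$, so $g/s^2=\sum_jb/d_j^2$. Hence
$$\sum_jp_j=\sum_j\frac{b(s+d_j)}{d_j^2}=\frac gs+\sum_j\frac b{d_j}=\Psi(r,g).$$
From $p_jz_j\le b$ we get $z_j\le d_j^2/r_j$, that is, $d_j-z_j\ge sd_j/r_j>0$. Thus $r_j-z_j>s>0$, and
$$\sum_j\Big(\frac b{d_j-z_j}-\frac b{d_j}\Big)=\sum_j\frac{bz_j}{d_j(d_j-z_j)}\le\sum_j\frac{p_jz_j}s\le\frac ws.$$
Replacing $g$ by $g-w$ lowers the term $g/s$ by $w/s$. So the same $s$ shows that $\Psi(r-z,g-w)\le\Psi(r,g)$. $\square$

*Feasibility.* A call Extend$(H,T)$ starts with $r=\mathbf 1$ and $g=g_0:=T-f(H)>0$. Suppose that a round gains $w$ and adds points of total rescaled cost $z$. The acceptance rule gives $p\cdot z\le w$. Each addition gains at most $\tau$, so the stopping rule gives $w\le\eta+\tau=b$. By Lemma 8 and induction, $S$ stays feasible, and the prices of every round satisfy

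$$
\sum_jp_j\le\Psi(\mathbf 1,g_0)=\min_{0<s<1}\Big\{\frac{g_0}s+\frac{kb}{1-s}\Big\}=\big(\sqrt{g_0}+\sqrt{kb}\big)^2. \tag{2}
$$

*Approximation.* If $|\mathrm{OPT}|\le h+1$, then Step 1 of Algorithm 2 finds an optimum. Otherwise, let $H$ consist of $h$ points of $\mathrm{OPT}$, chosen one at a time by largest marginal value. Let $v\in\mathrm{OPT}\setminus H$. By submodularity, each of the $h$ choices gained at least $f_H(v)$. Hence, for every target $T$,
$$hf_H(v)\le f(H)\qquad\text{and}\qquad(h+1)f_H(v)\le f(H\cup v)\le T,$$
where the last inequality holds by Step 1. So all points of $\mathrm{OPT}\setminus H$ are candidates.

Consider the call that fails for this $H$. Let $T$ be its target, $S$ its final set and $p$ its final prices. We have $f(S)<T$, and the last scan ran to its end. By submodularity, $f_S(v)\le p\cdot x(v)$ for all $v\in\mathrm{OPT}\setminus S$. Since $x(\mathrm{OPT}\setminus H)\le\mathbf 1$, Lemma 7 and (2) give

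$$
f(\mathrm{OPT})\le aT+\big(\sqrt{g_0}+\sqrt{kb}\big)^2. \tag{3}
$$

*The constant.* Put $y=kb/(3\lambda)$ and $T'=(1+\varepsilon)T$. Since $h\ge1$, we have $k/\lambda\le h+2\le3\min\{h,(h+1)/2\}$, and so
$$y\le\min\{f(H),T/2\}+\varepsilon T/2.$$
In particular, $y\le T'/2$ and $g_0+y\le T'$. It follows that
$$\sqrt{g_0}+\sqrt{kb}=(\sqrt{g_0}+\sqrt y)+(\sqrt{3\lambda}-1)\sqrt y\le(1+\sqrt{3\lambda})\sqrt{T'/2}.$$
The output $\sigma$ satisfies $T'\le(1+\varepsilon)^2f(\sigma)$. Using (3), and then $a\ge1$ and $2\sqrt\lambda\le1+\lambda$, we obtain

$$
\frac{f(\mathrm{OPT})}{f(\sigma)}\le(1+\varepsilon)^2\Big(a+\frac{(1+\sqrt{3\lambda})^2}2\Big)\le a(1+\varepsilon)^2(3+\sqrt3)\,\frac{1+\lambda}2. \tag{4}
$$

The function $(1+\lambda)(1-e^{-1/\lambda})$ is non-increasing for $\lambda\ge1$. Indeed, with $\mu=1/\lambda\le1$, its derivative is $1-e^{-\mu}(1+\mu+\mu^2)\le0$. Multiplying (4) by $1-e^{-1/\lambda}$ therefore gives the required bound
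$$(1-e^{-1/\lambda})\frac{f(\mathrm{OPT})}{f(\sigma)}\le a\,(1.001)^2(3+\sqrt3)(1-e^{-1})<2.998\,a<3a.$$

*Run time.* Step 1 takes $O(n^{h+1})$ evaluations. In a call to Extend, every round but the last gains at least $\eta$ and ends below $T$. So a call has at most $1+T/\eta=O(h)$ rounds and takes $O(hn)$ evaluations.

Exactly one call fails for each $H$, which gives at most $n^h/h!$ failures. Each success multiplies $f(\sigma)$ by at least $1+\varepsilon$. Initially $f(\sigma)\ge\max_vf(v)\ge f(\mathrm{OPT})/n$, so there are $O(\ln n)$ successes. Since $h\le h!$ and $h\ln n\le n^h$, the total is $O(n^{h+1})$. Finally, $h+1\le\max(k/\lambda,2)$. $\square$

### Proof of Theorem 6

Let $M$ be the output value and let $O=\mathrm{OPT}\cap\mathcal V$. Write $\bar c(A)=\sum_{v\in A}\max_jc_j(v)$, so that $\bar c(O)\le k$. Let $u$ be the first point that is examined but not added, let $G$ be the greedy set at that time, and put $\theta=\max\{0,f_G(u)/\bar c(u)\}$. If there is no such point, put $G=\mathcal V$ and $\theta=0$.

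The greedy choice gives $f_G(v)\le\theta\bar c(v)$ for all $v\in O\setminus G$. If $\theta>0$, then $G\cup u$ is infeasible, so $\bar c(G\cup u)>1$. In that case, the greedy choice and submodularity show that every point of $G\cup u$ had density at least $\theta$ when it was examined. Hence
$$\theta\le\theta\,\bar c(G\cup u)\le f(G\cup u)\le f(G)+f(u)\le2M.$$
Step 3 of Algorithm 1 ensures that $f(\mathrm{OPT}\setminus\mathcal V)\le M$. Lemma 7 with $H=\emptyset$ now yields
$$f(\mathrm{OPT})\le f(O)+M\le af(G)+k\theta+M\le(a+2k+1)M.$$

For $\lambda\ge(4k+1)/6$, this implies the ratio in $(*)$, because
$$\frac{3a}{1-e^{-1/\lambda}}=\frac{3a}2\Big(1+\coth\frac1{2\lambda}\Big)\ge3a\Big(\lambda+\frac12\Big)\ge a(2k+2)\ge a+2k+1.$$
For $\lambda=k$ we have $\mathcal V=V$, so the algorithm uses $O(n^2)$ evaluations. $\square$
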